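# Monte Carlo Integration with User-Specified Relative Error from a Nearly Linear Number of Ball Samples

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $f$ be a nonnegative integrable function on $\mathbb{R}^m$, and suppose that exact samples can be drawn from $f$ restricted to any Euclidean ball. Existing methods for integrating $f$ from such samples need a number that is quadratic in $m$. This work shows that a nearly linear number suffices, with no convexity or unimodality assumption. The user supplies a bound $R$ on the spread of $f$ and a radius $\alpha$ within which $f$ typically changes by at most a factor of two. With $L$ of order $\ln(2Rm/\alpha)$, relative error $\varepsilon$ with failure probability $\delta$ then costs on average $mL^2\varepsilon^{-2}\ln(2/\delta)$ samples and evaluations of $f$, times a power of $\ln(mL)$. The distribution of the relative error is known exactly. Linear growth in $m$ is shown to be necessary for the related task of finding the mass of a small ball from samples alone.

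## 1 Introduction

Suppose that $f\ge0$ is a function on $\mathbb{R}^m$, and that the goal is to estimate
$$I=\int_{\mathbb{R}^m}f(x)\,dx\in(0,\infty).$$
Write $\nu$ for the measure with density $f$, and let $\pi=\nu/I$. Feng, Huber and Ruan [12] study two guarantees for such an estimate.

**Definition 1.** An estimate $\hat a$ of $a$ is an *$(\varepsilon,\delta)$-randomized approximation scheme* (ras) if $\mathbb{P}(|\hat a/a-1|>\varepsilon)<\delta$.

**Definition 2.** An estimate has *user-specified relative error* (USRE) if the law of $\hat a/a$ is determined by the user's inputs alone.

*Example 1.* Flip a coin with heads probability $p>0$ until the $k$th head, and add up one $\mathsf{Exp}(1)$ variable for each flip. The sum is $\mathsf{Gamma}(k,p)$, with shape $k$ and rate $p$, and it takes $k/p$ flips on average. This is the Gamma Bernoulli Approximation Scheme (GBAS) [15], which gives a USRE estimate of $p$.

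For integration, [12] uses samples from $\pi$ restricted to balls.

**Definition 3.** A *ball sampler* takes a Euclidean ball $B$ with $\nu(B)>0$, or $B=\mathbb{R}^m$, and returns an independent draw from $\pi(\cdot\mid B)$.

*Example 2.* Take a continuously nested family of balls. The Tootsie Pop Algorithm (TPA) [16] draws a point from the current ball, shrinks the ball until the point is on its boundary, and repeats. The values of $-\ln\nu(B)$ that it visits form a Poisson process of rate 1. So if the masses of the first and last balls differ by a factor $e^a$, relative error $\varepsilon$ takes order $a/\varepsilon^2$ runs, each of about $a$ samples. In [12] the balls are concentric, and the last is small enough to integrate by acceptance rejection. Typically $a$ is at least of order $m$, so the cost is at least of order $m^2/\varepsilon^2$.

### 1.1 Hard and soft constraints

The quadratic cost is shared by other methods that move through nested sets, such as multiphase volume estimation [9] and nested sampling [23]. For bit strings conditioned on a prefix, Adar [1] proved that it is unavoidable when estimating the mass of a point.

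Nearly linear sample counts are known when $f$ can be multiplied by a soft weight, such as a Gaussian with adjustable variance. This is the annealing approach [19, 24, 14, 17], and it needs a sampler for each reweighted density. A Gaussian weight is a mixture of balls, but the mixing probabilities involve the unknown masses of those balls. The subquadratic running times of [6] are for spin systems with fast marginal samplers. I know of no earlier subquadratic bound for a ball sampler.

### 1.2 Main results

**Definition 4.** Let $0<\alpha\le R$ and $X\sim\pi$. Say that $f$ has *scales* $(\alpha,R)$ if $\mathbb{E}|X-\mathbb{E}X|^2\le R^2$ and, with probability at least $3/4$,
$$f(X)/2\le f(z)\le 2f(X)\quad\text{for all } z \text{ with } |z-X|\le\alpha .$$

**Theorem 1.** *There is an absolute constant $C$ for which the following holds. Suppose that $f$ has known scales $(\alpha,R)$, can be evaluated, and has a ball sampler. Let $L=12+\lceil\ln(R\sqrt m/\alpha)\rceil$. There is an integer $K\le L\sqrt m\,(\ln mL)^C$, depending only on $m$ and $L$, and for each positive integer $k$ an estimate $\hat I$ with*
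$$\frac{\hat I}{I}\sim\prod_{i=1}^K\frac{G_i'}{G_i},\qquad G_1,G_1',\dots,G_K,G_K'\ \text{iid } \mathsf{Gamma}(k,1).$$
*For $\varepsilon,\delta\in(0,1)$ and $k=1+\lfloor48K\varepsilon^{-2}\ln(2/\delta)\rfloor$, this USRE estimate is an $(\varepsilon,\delta)$-ras. Its expected number of ball samples and evaluations of $f$ is at most*
$$mL^2(\ln mL)^C\,\varepsilon^{-2}\ln(2/\delta).$$

When $R/\alpha$ is polynomial in $m$, this is $m\varepsilon^{-2}\ln(2/\delta)$ up to powers of $\ln m$. The exponent $C$ from the proof is large, so the result concerns the order of growth and is not a practical algorithm as it stands.

The algorithm evaluates $f$ only inside small balls, whose mass under $\pi$ it finds from samples. For a ball at a typical distance from the mean, that task needs linearly many samples.

**Theorem 2.** *Let $m\ge16$, $\varepsilon\le1/2$ and $\delta\le1/4$. Let $B$ be a unit ball whose center has norm $\sqrt m$. Suppose a method uses only a ball sampler, and is an $(\varepsilon,\delta)$-ras for $\pi(B)$ whenever $\pi=\mathsf{N}(\mu,\mathrm{Id})$ with $|\mu|\le1$. Then at $\mu=0$ it uses $\Omega(m\varepsilon^{-2}\ln(1/\delta))$ samples on average.*

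This lower bound does not cover methods that make other use of the values of $f$.

The idea behind Theorem 1 is as follows. A sample from a ball lies almost on its boundary, so it says little about much larger balls. Now move the center at random and draw from a new ball through that sample. The distance from the new point to the *original* center is spread over a wide range, and the move is reversible. A short sequence of such moves gives two coins whose odds equal, up to a known factor, the ratio of the masses of two balls. These masses can differ by a factor $\exp(\sqrt m/\mathrm{polylog})$. The work lies in showing that both coins usually have a good chance of heads, whatever $f$ is.

Several ingredients are borrowed. The coins use the acceptance ratio of Bennett [3] on the paths of annealed importance sampling [20, 7], with moves like those of linked importance sampling [22]. The random balls combine the proximal sampler [18] with slice sampling [21]. Lemma 3 uses an argument close to those of Eldan [11] and El Alaoui and Montanari [10]. Lemma 4 is related to the near normality of random projections [8].

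Section 2 builds the coins, and Section 3 shows that they usually work. Section 4 proves the two theorems, and Section 5 gives applications.

*Remark 1.* Below, $C$ and $O(\cdot)$ stand for absolute constants. Let $\Lambda$ be the smallest power of two that is at least $C_0\ln(mL)$, where $C_0$ is a sufficiently large absolute constant, and let $\tau=\Lambda^{-2}$. An event is *negligible* if its probability is at most $\Lambda^Ce^{-\Lambda/10}$.

## 2 Linking the masses of two balls

**Definition 5.** A *link* from $a>0$ to $b>0$ consists of a known number $\kappa>0$ and two coins whose heads probabilities $p$ and $q$ satisfy $\kappa ap=bq$. The link is *strong* if $p,q\ge1/2$.

*Example 3.* For $B\subseteq B'$, the *nested link* from $\nu(B)$ to $\nu(B')$ has $\kappa=p=1$. Its second coin checks whether a draw from $\pi(\cdot\mid B')$ falls in $B$.

*Example 4.* For $y>0$, the *base link* from $y\operatorname{vol}(B)$ to $\nu(B)$ has $\kappa=1$. The first coin is heads with probability $\min(1,f(x)/y)$ for $x$ uniform on $B$. The second is heads with probability $\min(1,y/f(x))$ for $x\sim\pi(\cdot\mid B)$. Both $ap$ and $bq$ equal $\int_B\min(f,y)$.

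### 2.1 A random family of balls

Draw $X\sim\pi$, $N\sim\mathsf N(0,\mathrm{Id})$ and $\zeta\sim\mathsf{Exp}(1)$ independently. For real $t$ and $\ell\ge1$, define
$$Y_t=X+e^tN,\qquad H_t(x)=\tfrac12e^{-2t}|x-Y_t|^2,\qquad h=\tfrac12|N|^2,\qquad u_\ell=h+\ell\zeta .$$
Note that $H_t(X)=h$ for every $t$. The balls $B_t=\{x:H_t(x)\le u_1\}$ are dilations of one another about the interior point $X$, so they increase with $t$. Expanding the squares shows that for $t'=t+\Delta$ and $\beta=1-e^{-\Delta}$,
$$H_{t'}(x)-h=(1-\beta)\left[H_t(x)-h-\tfrac12\beta e^{-2t}|x-X|^2\right].\tag{1}$$

Given $Y_t$, the law of $X$ is $\pi_t(dx)\propto e^{-H_t(x)}\nu(dx)$. Define
$$\omega_{\ell,v}(z)=\ell^{-1}e^{-(v-z)/\ell}\,\mathbb 1(z\le v),\qquad \gamma_{t,\ell}(dx)=e^{-H_t(x)}\,\omega_{\ell,u_\ell}(H_t(x))\,\nu(dx).$$
Given $(Y_t,u_\ell)$, the law of $X$ is proportional to $\gamma_{t,\ell}$. Drawing from a finite measure will mean drawing from its normalization. Since $\gamma_{t,1}$ is $e^{-u_1}$ times the restriction of $\nu$ to $B_t$, the ball sampler can draw from it.

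For $\eta\in(0,1)$, a *probe* from $x$ at time $t$ is the random ball
$$B'=\{z:|z-Y'|^2\le|x-Y'|^2+2(1-\eta)e^{2t}\zeta'\},$$
where
$$Y'=x+(1-\eta)(Y_t-x)+e^t\sqrt{\eta(1-\eta)}\,\tilde N .$$
Here $\tilde N$ is a fresh standard normal vector and $\zeta'$ is a fresh $\mathsf{Exp}(1)$ variable.

**Lemma 1.** *Fix $Y_t$. If $x\sim\pi_t$, then given the probe, $x\sim\pi(\cdot\mid B')$.*

*Proof.* As a function of $x$, the product of $e^{-H_t(x)}$ and the density of $Y'$ is proportional to $\exp(-|x-Y'|^2/[2(1-\eta)e^{2t}])$. The density of the squared radius cancels this factor and leaves $\mathbb 1(x\in B')$. □

### 2.2 Long links

Call $\Delta$ and $d$ *admissible* if they are powers of two with
$$\frac{\Lambda^{-14}}{2m}\le\Delta\le\frac{\Lambda^{-14}}{\sqrt m},\qquad \frac1\Delta\le d\le\Lambda m .$$
Let $t'=t+\Delta$ and $\ell^*=\Lambda^2\Delta d$. A *forward run* starts with a draw from $\gamma_{t,1}$ and makes one move for each consecutive pair in the sequence
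$$\gamma_{t,1},\ \gamma_{t,2},\ \gamma_{t,4},\dots,\gamma_{t,\ell^*},\ \gamma_{t',\ell^*},\dots,\gamma_{t',2},\ \gamma_{t',1}.$$
A *backward run* goes through the sequence in reverse. There are at most $\Lambda$ moves. Each has a weight, and the weight of a run is their product. A run stops as soon as a weight is zero.

The middle move keeps the point $x$. Its weight is the density of the new measure at $x$ divided by that of the old one.

Every other move goes between some $\gamma_{s,\ell}$ and $\gamma_{s,2\ell}$. Let $\omega$ and $\tilde\omega$ be the window functions of the old and new measures, evaluated at $H_s(\cdot)$. From the point $x$, proceed as follows.

1. Draw a probe $B'$ from $x$ at time $s$, with $\eta=(2\Lambda^5\ell)^2/d$.
2. Put $x$ in a uniformly chosen position of a list $x_1,\dots,x_n$, where $n=\Lambda^{16}$. Fill the other positions with draws from $\pi(\cdot\mid B')$.
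3. Let $S=\sum_i\omega(x_i)$ and $\tilde S=\sum_i\tilde\omega(x_i)$. The weight is $\tilde S/S$. Move to $x_j$ with probability $\tilde\omega(x_j)/\tilde S$.

All probes, here and in the analysis, have $\eta=w^2/d$ with $w\le\Lambda^{11}\ell^*$. Hence $\eta\le\Lambda^{27}\Delta^2m\le1/\Lambda$.

**Lemma 2.** *Let $W$ and $\tilde W$ be the weights of a forward and a backward run. For any $\kappa>0$, coins that are heads with probabilities $\min(1,W/\kappa)$ and $\min(1,\kappa\tilde W)$ form a link from $\nu(B_t)$ to $\nu(B_{t'})$.*

*Proof.* Start a move from the unnormalized old measure. By Lemma 1, the joint measure of the probe, the list, the old index $i$ and the new index $j$ is
$$\rho(dB')\prod_{l=1}^n\pi(dx_l\mid B')\;\frac{\omega(x_i)\tilde\omega(x_j)}{n\tilde S},$$
where $\rho$ does not depend on the windows. The reverse move, started from the unnormalized new measure, gives the same expression with $S$ in place of $\tilde S$. So on moves of nonzero weight,
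$$\text{backward measure}=\text{forward weight}\times\text{forward measure}.\tag{2}$$
The middle move also satisfies (2). Applying (2) one move at a time extends it to whole runs, and $\tilde W=1/W$ on a reversed run. Therefore $\kappa e^{-u_1}\nu(B_t)p$ and $e^{-u_1}\nu(B_{t'})q$ both equal the integral of $\min(\kappa,W)$ against the forward measure. □

This *long link* is exact for every $f$. It remains to see when it is strong.

## 3 Most long links are strong

Fix an admissible $\Delta$. In this section $t$ is uniform on an interval of length one and independent of $(X,N,\zeta)$. All conditioning includes $t$. Call an event *rare* if its probability is at most $\Lambda^C\Delta\sqrt m$. Negligible events are rare, and so is a union of $\Lambda^C$ rare events.

Let $r=\nu(B_{t'})/\nu(B_t)$. Say that $[t,t']$ is *light* if $r\le e^\Lambda$. Say that it is *bridged* if, for some admissible $d$, each of $W/r$ and $r\tilde W$ lies in $[1/1.1,\,1.1]$ with probability at least $0.9$ given $(X,N,\zeta)$.

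**Proposition 1.** *Outside a rare event, $[t,t+\Delta]$ is light or bridged. For the smallest admissible $\Delta$, it is light outside a negligible event.*

### 3.1 The effect of a little extra information

Define
$$c_t=\mathbb{E}[X\mid Y_t],\qquad D_t=e^{-2t}\,\mathbb{E}\big[|X-c_t|^2\mid Y_t\big],$$
and
$$Z_t(x)=\big|\tfrac12e^{-2t}|x-X|^2-D_t\big|+|H_t(x)-h| .$$
For nonrandom $s$, let $M(s)=\mathbb{E}|X-c_s|^2$, which is nondecreasing in $s$. Write $\mathcal I$ for mutual information and $\|\cdot\|$ for the Frobenius norm.

Two published facts are needed. First, let $V_s=\sqrt s\,X+N^\circ$ for an independent standard normal vector $N^\circ$. If $X$ has finite variance, the I-MMSE identity [13] says that
$$\mathcal I(X;V_s)=\tfrac12\int_0^s\mathbb{E}|X-\mathbb{E}[X\mid V_a]|^2\,da .$$
Second, for smooth $\varphi:\mathbb{R}^m\to\mathbb{R}^m$, the second order Stein formula [2] gives
$$\mathbb{E}\big(\langle N,\varphi(N)\rangle-\operatorname{div}\varphi(N)\big)^2\le\mathbb{E}|\varphi(N)|^2+\mathbb{E}\|\nabla\varphi(N)\|^2 .$$

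**Lemma 3.** *Suppose that $\mathcal I(X;U\mid Y_t)\le3\Lambda$ for each value of $t$. Let $c_U$ and $\Sigma_U$ be the mean and covariance of $X$ given $(Y_t,U)$. Let $x$ be a conditionally independent copy of $X$ given $(Y_t,U)$. Then*

(a) $\mathbb{E}\,e^{-2t}[M(t)-M(t-a)]\le3am$ *for* $0<a\le1$;

(b) $\mathbb{E}\,e^{-2t}\big(|c_U-c_t|^2+\|\Sigma_U\|\big)\le C\Lambda\sqrt m$;

(c) $\mathbb{E}\big|e^{-2t}|X-c_t|^2-D_t\big|\le C\sqrt m$;

(d) $\mathbb{E}Z_t(x)\le C\Lambda\sqrt m$.

*Proof.* The function $g(s)=e^{-2s}M(s)$ lies in $[0,m]$. The quantity in (a) is $g(t)-g(t-a)+(1-e^{-2a})g(t-a)$. Averaging over a unit interval proves (a).

Now condition on $t$ and choose units with $e^t=1$. Let $P(s)$ and $P_U(s)$ be the mean squared errors of the best predictions of $X$ from $(Y_t,V_s)$ and from $(Y_t,U,V_s)$. Both are nonincreasing, and $P\ge P_U$. The chain rule and the I-MMSE identity give
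$$\tfrac12\int_0^s(P-P_U)=\mathcal I(U;V_s\mid Y_t)\le\mathcal I(U;X\mid Y_t)\le3\Lambda .$$
So $P-P_U\le6\Lambda/a$ somewhere in $[a,2a]$. Observing $(Y_t,V_{2a})$ amounts to observing $X$ with noise variance $1/(1+2a)\ge e^{-2a}$. Hence
$$P_U(a)\ge P(2a)-6\Lambda/a\ge M(t-a)-6\Lambda/a .$$
Let $\lambda_i$ be the eigenvalues of $\Sigma_U$. Using the best linear predictor from $V_a$ shows that
$$M(t)-P_U(a)\ge\mathbb{E}|c_U-c_t|^2+\mathbb{E}\sum_i\frac{a\lambda_i^2}{1+a\lambda_i}.\tag{3}$$
The sum is at least $a\|\Sigma_U\|^2/(1+a\|\Sigma_U\|)\ge\|\Sigma_U\|-1/a$. Taking $a=m^{-1/2}$ and using (a) proves (b).

Let $\Sigma$ be the covariance of $X$ given $Y_t$. For constant $U$, the left side of (3) is at most $M(t)-M(t-a)$. Average over $t$, divide by $a$, and let $a\downarrow0$ to get $\mathbb{E}\|\Sigma\|^2\le3m$.

Put $\varphi(Y_t)=Y_t-c_t=\mathbb{E}[N\mid Y_t]$, so that $\nabla\varphi=\mathrm{Id}-\Sigma$. Then $|X-c_t|^2=|\varphi-N|^2$ differs by a function of $Y_t$ from
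$$(|N|^2-m)-2(\langle N,\varphi\rangle-\operatorname{div}\varphi).$$
By the Stein formula, applied given $X$, this has second moment $O(m)$. That proves (c).

Finally,
$$\mathbb{E}\big[\langle x-c_t,X-c_t\rangle^2\mid Y_t,U\big]=\|\Sigma_U+(c_U-c_t)(c_U-c_t)^{\mathsf T}\|^2 .$$
With (b) and (c), this bounds the first term of $Z_t(x)$. Both $H_t(x)$ and $h$ have mean and variance $m/2$, which bounds the second. □

The exponential law maximizes entropy among nonnegative variables with a given mean. Therefore
$$\mathcal I(X;u_\ell\mid Y_t)\le\ln(\mathbb{E}u_\ell/\ell)\le\ln(1+m/2),\tag{4}$$
and Lemma 3 applies to $U=u_\ell$.

### 3.2 Probes are flat

Fix an admissible $d$, and numbers $1\le\ell\le\ell^*$ and $\Lambda^5\ell\le w\le\Lambda^{11}\ell$. Let $B'$ be a probe from $X$ with $\eta=w^2/d$, and define
$$F_{\ell'}(v)=\int\omega_{\ell',v}(H_t(x))\,\pi(dx\mid B').$$
By Lemma 1, $F_\ell$ is the density of $u_\ell$ given $(Y_t,B')$. Say that the probe is *flat at $u$* if
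$$|F_{\ell'}(v)-F_\ell(u)|\le C_1\tau F_\ell(u)\quad\text{for all }\ell'\in\{\ell/2,\ell,2\ell\}\text{ and }|v-u|\le w/\Lambda^4 .$$
Here $C_1$ is an absolute constant supplied by the next proof. Let $\mathcal D$ be the event that $0.9d\le D_t\le2.1d$.

A simple fact will be used repeatedly. If $u$ has density $F$ and $g\ge0$, then
$$\mathbb{P}(F(u)<g(u))\le\int g.\tag{5}$$

**Lemma 4.** *There is a function $z_0$ of $(Y_t,B')$ such that, outside a rare event, $\mathcal D$ implies that $|u_\ell-z_0|\le\Lambda w$ and that the probe is flat at $u_\ell$.*

*Proof.* Choose units with $e^t=1$. A Gaussian calculation shows that
$$Y'=X+\sqrt{1-\eta}\,N',\qquad Y_t=Y'+\sqrt\eta\,G,$$
where $N'$ and $G$ are standard normal, and $X,N',G,\zeta'$ are independent. In particular, $G$ is independent of $(X,B')$. Let $c'=\mathbb{E}[X\mid Y']$, and let $\varrho$ be the radius of $B'$. For a suitable $z_0$ that does not depend on $x$,
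$$H_t(x)-z_0=\tfrac12(|x-Y'|^2-\varrho^2)-\sqrt\eta\,\langle G,x-c'\rangle .\tag{6}$$

*Step 1: removing a bad part.* Start with $\pi(\cdot\mid B')$ restricted to the shell $d/4\le|x-c'|^2\le4d$. Go through a fixed dense sequence of unit vectors $\theta_i$. For each one, remove what remains of the half-space
$$\{x:\langle x-c',\theta_i\rangle>\Lambda^{-18}\sqrt d\}$$
if that remainder has mass at least $e^{-2\Lambda}$. Call what is left $\mu_g$, and let $\mu_b=\pi(\cdot\mid B')-\mu_g$. Both depend only on $B'$. By construction and Fatou's lemma, for every unit vector $\theta$,
$$\mu_g\{|\langle x-c',\theta\rangle|>\Lambda^{-18}\sqrt d\}\le2e^{-2\Lambda}.\tag{7}$$

At most $e^{2\Lambda}$ pieces are removed. Let $U$ record $\varrho$ and which piece, if any, contains $X$. By the argument for (4), $\mathcal I(X;U\mid Y')\le3\Lambda$. The mean of each piece is farther than $\Lambda^{-18}\sqrt d$ from $c'$. Apply Lemma 3(b) at the time $t+\frac12\ln(1-\eta)$. It shows that $X$ lies in a removed piece with probability at most $C\Lambda^{37}\sqrt m/d$. This event is rare, since $d\ge1/\Delta$.

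On $\mathcal D$, the point $X$ can miss the shell only if $\big||X-c_t|^2-D_t\big|>0.4d$ or $|c'-c_t|^2>d/25$. The first event is rare by Lemma 3(c). By Lemma 3(a), $\mathbb{E}|c'-c_t|^2\le3\eta m$. So the second has probability at most $75\eta m/d\le75\Lambda^{26}\Delta^2m$, and is also rare. Since $\mathcal D$ is determined by $Y_t$,
$$\mathbb{E}\big[\mathbb 1(\mathcal D)\,\mu_b(\mathbb{R}^m)\big]\le\Lambda^C\Delta\sqrt m.\tag{8}$$

By (6), $u_\ell-z_0=\ell\zeta-(1-\eta)\zeta'-\sqrt\eta\langle G,X-c'\rangle$. When $X$ is in the shell, the last term is normal with standard deviation at most $2w$. So $|u_\ell-z_0|\le\Lambda w$ outside a further negligible event.

*Step 2: the good part concentrates.* Condition on $B'$. Let $\lambda=\Lambda^{-3}\ell$, and for each $\ell'$ use the continuous window
$$\psi_v(z)=\exp\big(-(v-z)_+/\ell'-(z-v)_+/\lambda\big).$$
It satisfies $|\psi_v'|\le\psi_v/\lambda$ and
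$$\ell'\omega_{\ell',v}\le\psi_v,\qquad\psi_{v-\Lambda\lambda}\le e^{2\tau}\ell'\omega_{\ell',v}+e^{-\Lambda}.\tag{9}$$
Using (6), regard
$$\Phi_v(G)=\ln\Big(e^{-\Lambda}+\int\psi_v(H_t(x)-z_0)\,\mu_g(dx)\Big)$$
as a function of $G$. By (7), its derivative in any unit direction is at most
$$\frac{\sqrt\eta}{\lambda}\Big(\Lambda^{-18}\sqrt d+4\sqrt d\,e^{-\Lambda}\Big)\le\frac{2w\Lambda^{-18}}{\lambda}\le2\Lambda^{-4}.$$

An $A$-Lipschitz function $\Phi$ of a standard normal vector satisfies $\mathbb{E}e^{s(\Phi-\mathbb{E}\Phi)}\le e^{s^2A^2/2}$ for all real $s$ [4]. So $e^{\Phi_v}=(1+O(\tau))\mathbb{E}_Ge^{\Phi_v}$ with probability at least $1-2e^{-\Lambda^4/8}$. Also, $\Phi_v$ is $1/\lambda$-Lipschitz in $v$. A union bound over a grid of spacing $\tau\lambda$ therefore makes the estimate hold for all $|v|\le2\Lambda w$ at once, outside a negligible event.

By (6),
$$\mathbb{E}_G\int\psi_v(H_t(x)-z_0)\,\mu_g(dx)=\int\psi_v(z)Q(z)\,dz,$$
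where $Q$ is a mixture of normal densities with total mass at most one. Their standard deviations lie in $[w/2,2w]$. Treat separately the components whose means are within $\Lambda$ standard deviations of $z$. This gives
$$Q(z')=(1+O(\tau))Q(z)+O(e^{-\Lambda}/\ell)\quad\text{for }|z'-z|\le3w/\Lambda^4 .$$
The function $\psi_v/\ell'$ has integral $1+O(\tau)$. At most $2e^{-\Lambda/2}$ of this lies farther than $\Lambda\ell$ from $v$, and $Q\le1/\ell$.

Combine these estimates with (9). If $|u-z_0|\le\Lambda w$ and $|v-u|\le w/\Lambda^4$, then the contribution of $\mu_g$ to $F_{\ell'}(v)$ is
$$(1+O(\tau))\,Q(u-z_0)+O(e^{-\Lambda/2}/\ell).\tag{10}$$

*Step 3: the other terms are small at $u_\ell$.* For the same $v$, the contribution of $\mu_b$ to $F_{\ell'}(v)$ is at most
$$(2/\ell)\big(\mu_b\{|H_t-u|\le w\}+e^{-\Lambda}\big).$$
Condition on $(Y_t,B')$ and apply (5). The probability that $\mu_b\{|H_t-u_\ell|\le w\}>\tau\ell F_\ell(u_\ell)$ is at most $2w\mu_b(\mathbb{R}^m)/(\tau\ell)$. By (8), this event is rare on $\mathcal D$.

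By (5) again, it is negligible that $|u_\ell-z_0|\le\Lambda w$ while $F_\ell(u_\ell)<e^{-\Lambda/4}/\ell$. Outside these events, (10) gives
$$F_{\ell'}(v)=(1+O(\tau))Q(u_\ell-z_0)+O(\tau)F_\ell(u_\ell).$$
Comparing with the case $(\ell',v)=(\ell,u_\ell)$ proves flatness. □

A probe must also put enough of its samples in the window. Call it *useful* if it is flat at $u_\ell$ and $F_\ell(u_\ell)\ge\Lambda^{-9}/\ell$.

**Lemma 5.** *Let $w\in\{\Lambda^5\ell,\,2\Lambda^5\ell\}$. Outside a rare event, $\mathcal D$ implies that $\mathbb{P}(\text{useful}\mid Y_t,u_\ell)\ge1-2\tau$.*

*Proof.* Condition throughout on $Y_t$, and let $\bar F$ be the density of $u_\ell$. For any choice of probe, $\bar F$ is the mean of $F_\ell$.

Draw a second probe from $X$, with $2\Lambda^5w$ in place of $w$, and call its density $F''_\ell$. Let $\mathcal B$ be the event that this probe is not flat at $u_\ell$, or that $|u_\ell-z_0|>\Lambda w$ for the first probe. Put $g(v)=\mathbb{P}(\mathcal B,\ |z_0-v|\le\Lambda w)$.

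If the second probe is flat at $u$ and $|u-v|\le2\Lambda w$, then $F''_\ell(u)\le2F''_\ell(v)$. Integrating over such $u$ gives
$$\mathbb{P}(|z_0-v|\le\Lambda w)\le g(v)+8\Lambda w\bar F(v).$$
Since $\int g=2\Lambda w\,\mathbb{P}(\mathcal B)$, inequality (5) shows that $g(u_\ell)>\Lambda w\bar F(u_\ell)$ has probability at most $2\mathbb{P}(\mathcal B)$. By Lemma 4, this event is rare on $\mathcal D$.

Conditioning on $u_\ell=v$ reweights the first probe by $F_\ell(v)/\bar F(v)$. So outside that event,
$$\mathbb{P}\big(F_\ell(v)<\Lambda^{-9}/\ell,\ |z_0-v|\le\Lambda w\ \big|\ u_\ell=v\big)\le9\Lambda w\cdot\Lambda^{-9}/\ell\le\tau .$$
By Lemma 4 and Markov's inequality, the other ways to fail have conditional probability at most $\tau$, outside a rare event. □

### 3.3 Proof of Proposition 1

Outside a negligible event,
$$\zeta\le\Lambda,\qquad u_1\le\Lambda m,\qquad D_t\le\Lambda m,\qquad\nu\{H_t\le u_1+3\}\le\tfrac12e^\Lambda\nu(B_t).\tag{11}$$
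The first three follow from exponential moments, using $D_t\le\mathbb{E}[|N|^2\mid Y_t]$ and Jensen's inequality. For the last, $u_1$ has density proportional to $e^{-v}\nu\{H_t\le v\}$ given $Y_t$. So $\nu\{H_t\le u_1+3\}/\nu(B_t)$ has mean at most $e^3$.

Dilation about $X$ gives $B_{t'}\subseteq\{H_t\le(1+5\Delta)u_1\}$. For the smallest admissible $\Delta$, this and (11) show that the interval is light.

Now take any admissible $\Delta$. Outside a rare event, (11) and the following all hold.

1. For $s\in\{t,t'\}$, a draw $x$ from $\pi_s$ has $Z_s(x)\le\tau/\Delta$ with probability at least $1-\tau$. So does a draw from $\gamma_{s,\ell}$, for every power of two $1\le\ell\le m$.
2. The total variation distance between $\pi_t$ and $\pi_{t'}$ is at most $1/2$.
3. The conclusion of Lemma 5 holds at $t$ and at $t'$, for all admissible $d$, all powers of two $1\le\ell\le\ell^*$, and both values of $w$.

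Item 1 follows from Lemma 3(d), inequality (4) and Markov's inequality. For item 2, (1) gives $|\partial_sH_s(x)+D_s|\le Z_s(x)$. Differentiating $\pi_s$ then bounds the distance by $\int_t^{t'}\int Z_s\,d\pi_s\,ds$, which has mean at most $C\Lambda\Delta\sqrt m$.

By items 1 and 2, some $x$ has both $Z_t(x)$ and $Z_{t'}(x)$ at most $\tau/\Delta$. Hence $|D_t-e^{2\Delta}D_{t'}|\le3\tau/\Delta$. Use this in (1), noting that $\beta^2D_t\le\tau$. The result is
$$H_{t'}(x)-H_t(x)=-\beta D_t+O(\tau)\quad\text{whenever }\min(Z_t(x),Z_{t'}(x))\le\tau/\Delta.\tag{12}$$

Suppose first that $D_t<1/\Delta$. By (12) and item 1 for $\gamma_{t',1}$, at least half the mass of $B_{t'}$ lies in $\{H_t\le u_1+3\}$. The interval is then light by (11).

Otherwise choose the admissible $d$ with $d\le D_t<2d$. Then $\mathcal D$ holds at both $t$ and $t'$. Fix $(X,N,\zeta)$, and consider a single move started from an exact draw from its old measure.

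*Moves that use a probe.* Suppose the old measure is $\gamma_{s,\ell}$. The current point has the law of $X$ given $(Y_s,u_\ell)$, so the probe is useful with probability at least $1-2\tau$. Since $\zeta\le\Lambda$, flatness shows that both windows have mean $(1+O(\tau))F_\ell(u_\ell)$ under $\pi(\cdot\mid B')$. Both windows are bounded by $2/\ell$, and $F_\ell(u_\ell)\ge\Lambda^{-9}/\ell$. As $n=\Lambda^{16}$, Chebyshev's inequality gives $\tilde S/S=1+O(\tau)$ with probability $1-O(\tau)$. This holds in both directions.

*The middle move.* Write $u=u_{\ell^*}$. If both $H_t(x)$ and $H_{t'}(x)$ are at most $u$, the forward weight is
$$\exp\big((1-1/\ell^*)(H_t(x)-H_{t'}(x))\big),$$
and the backward weight is its reciprocal. By (12), the forward expression is $\exp((1-1/\ell^*)\beta D_t+O(\tau))$ with probability $1-\tau$, whichever of the two measures $x$ is drawn from.

Going forward, $H_t(x)\le u$ implies $H_{t'}(x)\le u$ by (1). Going backward, (12) shows that it suffices to have $H_{t'}(x)\le u-3\Delta d$. With $\bar F$ and $F$ taken at time $t'$, this has probability
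$$e^{-3\tau}\,\frac{\bar F(u-3\Delta d)}{\bar F(u)}\ \ge\ e^{-3\tau}\,\mathbb{E}\left[\frac{F_{\ell^*}(u-3\Delta d)}{F_{\ell^*}(u)}\ \Big|\ Y_{t'},u\right]\ \ge\ 1-O(\tau),$$
where the last step uses flatness.

*Combining the moves.* Each move therefore has a constant $\chi$ such that, with probability $1-O(\tau)$, its forward weight is $\chi e^{O(\tau)}$. The same holds for its backward weight with $\chi^{-1}$. By (2), $\chi$ is $e^{O(\tau)}$ times the ratio of the new mass to the old mass. Also by (2), the normalized forward and backward laws of the move are within $O(\tau)$ in total variation.

Thus each move ends within $O(\tau)$ of an exact draw from the next measure. Coupling the at most $\Lambda$ moves in turn gives $W=re^{O(1/\Lambda)}$ with probability $1-O(1/\Lambda)$. The same argument applies to $\tilde W$, so the interval is bridged. □

## 4 The estimate

### 4.1 Proof of Theorem 1

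Let $t_*=\ln(\alpha/(40\sqrt m))$. The value of $K$ is set below. The algorithm is as follows.

1. Draw $X$, $N$, $\zeta$, and an independent $t_0$ uniform on $[t_*-1,t_*]$. For each admissible $\Delta$, divide $[t_0,t_0+L]$ into *cells* of length $\Delta$.
2. Run TPA $\Lambda$ times on the balls $B_t$, from $t_0+L$ down to $t_0$, and record the times visited.
3. Form the following candidate links.
   - The base link from $f(X)\operatorname{vol}(B_{t_0})$ to $\nu(B_{t_0})$.
   - The nested link from $\nu(B_{t_0+L})$ to $I$.
   - For each cell, the nested links obtained by cutting it at the TPA times.
   - For each cell and admissible $d$, up to $\Lambda$ long links. Their values of $\kappa$ are the nonzero weights among $\Lambda$ independent forward runs.
4. Flip both coins of each candidate $\Lambda$ times. Keep the candidate if each coin shows at least $\Lambda/4$ heads.
5. Look for a chain of at most $K$ kept links from $f(X)\operatorname{vol}(B_{t_0})$ to $I$. If there is none, return to step 1. Otherwise pad the chain to length $K$ with links that have $\kappa=p=q=1$.
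6. For link $i$, use GBAS with fresh flips to draw $T_i\sim\mathsf{Gamma}(k,p_i)$ and $T_i'\sim\mathsf{Gamma}(k,q_i)$. Return
$$\hat I=f(X)\operatorname{vol}(B_{t_0})\prod_{i=1}^K\kappa_i\frac{T_i'}{T_i}.$$

*The error.* By Definition 5, $I=f(X)\operatorname{vol}(B_{t_0})\prod_i\kappa_ip_i/q_i$. Given the chain, the variables $G_i=p_iT_i$ and $G_i'=q_iT_i'$ are iid $\mathsf{Gamma}(k,1)$. This gives the stated law of $\hat I/I$.

For $|s|\le k/2$,
$$\mathbb{E}(G_1'/G_1)^s=\frac{\Gamma(k+s)\Gamma(k-s)}{\Gamma(k)^2}=\prod_{j\ge k}\Big(1-\frac{s^2}{j^2}\Big)^{-1}\le e^{3s^2/k}.$$
Taking $s=\pm k\varepsilon/(12K)$ yields
$$\mathbb{P}(|\ln(\hat I/I)|>\varepsilon/2)\le2e^{-k\varepsilon^2/(48K)}<\delta .$$
So $\hat I$ is an $(\varepsilon,\delta)$-ras.

*The number of candidates.* For each $t$, the law of $X$ given $(Y_t,u_1)$ is $\pi(\cdot\mid B_t)$. The Gaussian maximum entropy bound and (4) give
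$$\mathbb{E}\ln\frac1{\pi(B_t)}=\mathcal I(X;Y_t,u_1)\le\frac m2\ln\Big(1+\frac{R^2e^{-2t}}m\Big)+\ln\Big(1+\frac m2\Big).$$
At $t_0$ this is $O(mL)$. So one pass through steps 1–4 forms at most $\Lambda^CmL$ candidates on average, and has expected cost at most $\Lambda^CmL$.

*The two ends.* With probability at least $0.99$, $u_1\le150m$, and then $B_{t_0}$ has diameter at most $\alpha$. So the base link is strong with probability at least $0.74$.

At the other end, $\sigma=e^{t_0+L}\ge1000R$. An independent $x\sim\pi$ misses $B_{t_0+L}$ only if
$$\zeta<\frac{|x-X|^2}{2\sigma^2}+\frac{|\langle x-X,N\rangle|}\sigma .$$
This has probability at most $R^2/\sigma^2+\sqrt2R/\sigma<0.002$. So the last link is strong with probability at least $0.99$.

*The middle.* The left endpoint of each cell is uniform on a unit interval, so Proposition 1 applies. With probability at least $0.99$, all the smallest cells are light. In that case, cover $[t_0,t_0+L]$ by the maximal cells that are light or bridged.

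Each cell in this cover either has the largest length or is half of a cell that is neither light nor bridged. The expected number of them is therefore at most
$$2\Lambda^{14}L\sqrt m+2\sum_\Delta\frac L\Delta\,\Lambda^C\Delta\sqrt m\le\Lambda^CL\sqrt m .$$

For a bridged cell, a forward run gives $\kappa$ within a factor $1.1$ of $r$ with probability at least $0.9$. The resulting link is strong.

For light cells, recall that the combined TPA runs form a Poisson process of rate $\Lambda$ in $\ln\nu(B_t)$. So a light cell contains at most $\Lambda^2$ TPA times on average. Moreover, all gaps in the process are at most $\ln2$, except with probability $O(\Lambda mL\,2^{-\Lambda})$. In that case all nested links within cells are strong.

A strong link is discarded with probability at most $2e^{-\Lambda/8}$. Take $K$ to be ten times the resulting bound $\Lambda^CL\sqrt m$ on the expected length of the chain, rounded up. Markov's inequality and a union bound show that each pass finds a chain with probability at least $1/2$.

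*The cost of step 6.* A coin with heads probability $0<p\le2^{-8}$ passes step 4 with probability at most $2^\Lambda p^{\Lambda/4}\le2^{8-\Lambda}p$. So in one pass, the expected sum of $1/p$ over all such coins that pass is at most 1. Every other coin in the chain has $1/p\le2^8$.

Step 6 therefore uses $O(kK)$ flips on average, each costing at most $\Lambda^C$ samples or evaluations. The total expected cost is at most $\Lambda^C(mL+kK)$, which proves the theorem. □

### 4.2 Proof of Theorem 2

Compare $\mu=0$ with the vector $\mu_1$ of norm $8\varepsilon/\sqrt m$ that points toward the center of $B$. On $B$, the log likelihood ratio is at least
$$|\mu_1|(\sqrt m-1)-|\mu_1|^2/2\ge5\varepsilon .$$
Since $e^{5\varepsilon}>(1+\varepsilon)/(1-\varepsilon)$, the estimate distinguishes the two means with error probability at most $\delta$.

A normal law with identity covariance, restricted to a convex set, has covariance at most $\mathrm{Id}$ [5]. This covariance is the Hessian in $\mu$ of the log normalizing constant of the restricted exponential family. So each ball sample has relative entropy at most $|\mu_1|^2/2=32\varepsilon^2/m$ between the two cases.

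Let $T$ be the number of samples. The chain rule and data processing give
$$\frac{32\varepsilon^2}m\,\mathbb{E}_0T\ge(1-2\delta)\ln\frac{1-\delta}\delta ,$$
as required. □

## 5 Applications

### 5.1 Bayesian evidence

Suppose $f$ is a prior density times a likelihood, $\ln f$ is $b$-Lipschitz, and the trace of the posterior covariance is at most $R^2$. Then $f$ has scales $(\min(R,(\ln2)/b),\,R)$. If $bR$ is polynomial in $m$, the evidence has a USRE estimate from $m\varepsilon^{-2}\ln(2/\delta)$ ball samples, up to powers of $\ln m$. The posterior may have any number of modes, and none of them has to be located.

The scales are used only to bound the running time. If they are misjudged, the law of $\hat I/I$ is still exact whenever the algorithm halts.

### 5.2 Volumes

Let $f$ be the indicator of a set of diameter at most $R$. It has scales $(\alpha,R)$ if three quarters of its volume lies farther than $\alpha$ from its complement. For a convex body containing a ball of radius $r_0$, shrinking the body about the center of that ball shows that $\alpha=r_0/(4m)$ works.

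So when $R/\alpha$ is polynomial in $m$, the volume can be estimated from a nearly linear number of uniform samples from intersections of the set with balls. This counts calls to the sampler only. It makes no claim about the time needed to produce each sample.

## References

1. Adar, T.: Tight simulation of a distribution using conditional samples (2025). arXiv:2506.18444
2. Bellec, P.C., Zhang, C.-H.: Second-order Stein: SURE for SURE and other applications in high-dimensional inference. Ann. Statist. **49** (2021)
3. Bennett, C.H.: Efficient estimation of free energy differences from Monte Carlo data. J. Comput. Phys. **22** (1976)
4. Boucheron, S., Lugosi, G., Massart, P.: Concentration Inequalities. Oxford University Press (2013)
5. Brascamp, H.J., Lieb, E.H.: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. **22** (1976)
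6. Chen, X., Chen, Z., Liu, K., Zhang, X.: Subquadratic counting via perfect marginal sampling (2026). arXiv:2604.02235
7. Crooks, G.E.: Path-ensemble averages in systems driven far from equilibrium. Phys. Rev. E **61** (2000)
8. Diaconis, P., Freedman, D.: Asymptotics of graphical projection pursuit. Ann. Statist. **12** (1984)
9. Dyer, M., Frieze, A.: Computing the volume of convex bodies: a case where randomness provably helps. Proc. Sympos. Appl. Math. **44** (1991)
10. El Alaoui, A., Montanari, A.: An information-theoretic view of stochastic localization. IEEE Trans. Inform. Theory **68** (2022)
11. Eldan, R.: Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Related Fields **176** (2020)
12. Feng, J., Huber, M., Ruan, Y.: Monte Carlo with user-specified relative error. In: Monte Carlo and Quasi-Monte Carlo Methods. Springer (2018)
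13. Guo, D., Shamai, S., Verdú, S.: Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inform. Theory **51** (2005)
14. Huber, M.: Approximation algorithms for the normalizing constant of Gibbs distributions. Ann. Appl. Probab. **25** (2015)
15. Huber, M.: A Bernoulli mean estimate with known relative error distribution. Random Structures Algorithms **50** (2017)
16. Huber, M., Schott, S.: Random construction of interpolating sets for high dimensional integration. J. Appl. Probab. **51** (2014)
17. Kolmogorov, V.: A faster approximation algorithm for the Gibbs partition function. In: Conference on Learning Theory (2018)
18. Lee, Y.T., Shen, R., Tian, K.: Structured logconcave sampling with a restricted Gaussian oracle. In: Conference on Learning Theory (2021)
19. Lovász, L., Vempala, S.: Simulated annealing in convex bodies and an $O^*(n^4)$ volume algorithm. J. Comput. System Sci. **72** (2006)
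20. Neal, R.M.: Annealed importance sampling. Stat. Comput. **11** (2001)
21. Neal, R.M.: Slice sampling. Ann. Statist. **31** (2003)
22. Neal, R.M.: Estimating ratios of normalizing constants using linked importance sampling. Technical report, University of Toronto (2005)
23. Skilling, J.: Nested sampling for general Bayesian computation. Bayesian Anal. **1** (2006)
24. Štefankovič, D., Vempala, S., Vigoda, E.: Adaptive simulated annealing: a near-optimal connection between sampling and counting. J. ACM **56** (2009)
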